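# Maximum Flow in Undirected Graphs in $O(m+nv^{1/2+o(1)})$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a connected undirected graph with $n$ vertices, $m$ edges, positive integer capacities, and maximum flow value $v$. We give a deterministic word-RAM algorithm that finds a maximum flow in $O(m+\min\{m,n\sqrt v\}\,v^{o(1)})$ time. The factor $v^{o(1)}$ depends on $v$ alone, and the bound hides no logarithms of $n$. This improves the $O(m+nv^{3/2})$ bound of Karger and Levine. It also improves the recent almost-linear and near-linear bounds when the flow is small or the graph is dense relative to the flow. For any fixed $\epsilon>0$ the running time is linear whenever $m\ge nv^{1/2+\epsilon}$, and therefore on all simple unit-capacity graphs with at least $n^{3/2+\epsilon}$ edges.

## 1 Introduction

This paper studies how the time to find a maximum flow in an undirected graph depends on the flow value $v$. Augmenting paths take $O(mv)$ time [9]. Karger and Levine [13] proved that an acyclic integral flow uses $O(n\sqrt v)$ edges when there are no parallel edges. From this they obtained a deterministic $O(m+nv^{3/2})$ bound for simple graphs, which extends to capacities at the cost of logarithmic factors. They conjectured that $m+nv$ is achievable, and later reached $\tilde O(m+nv)$ by random sampling [14]. Here $\tilde O$ hides powers of $\log n$.

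General flow algorithms have since caught up. For polynomially bounded capacities, van den Brand et al. [3] gave a randomized $\tilde O(m+n^{3/2})$ bound. Chen et al. [5] gave $m^{1+o(1)}$, which was later made deterministic [2]. Li [16] carried the sampling approach of [14] over to directed graphs. Most recently, Wice [21] gave a randomized $\tilde O(m)$ bound. All of these bounds contain a factor that grows with $n$, however small the flow or dense the graph. As far as we know, $O(mv)$ and $O(m+nv^{3/2})$ have remained the best bounds for small flows that are free of such a factor.

We show that the overhead can be made to depend only on $v$, and that it need only be paid on about $n\sqrt v$ edges.

**Theorem 1.1** *In a connected undirected graph with positive integer capacities, a maximum flow can be found deterministically on a word RAM in*
$$O\big(m+\min\{m,\,n\sqrt v\}\cdot v^{o(1)}\big)$$
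*time, where $v^{o(1)}$ is a function of $v$ alone. The value $v$ need not be known.*

In particular, $O(m+nv)$ time is achievable with neither randomization nor logarithmic factors, and the exponent of $v$ can be lowered to any constant above $1/2$. Simple graphs have $v<n$, so for them the bound is $O(m+n^{3/2+o(1)})$. When $v$ is polylogarithmic in $n$, it is at most $m(\log n)^{o(1)}$. Table 1 lists the bounds.

For sparse graphs with $v=n^{\Omega(1)}$ we only match the $m^{1+o(1)}$ bound, and the randomized bound of [21] is better. Our constants are enormous, and the algorithm is not meant to be practical.

| Source | Year | Time bound | Capacities? | Directed? | Deterministic? |
|---|---|---|---|---|---|
| Ford–Fulkerson [9] | 1956 | $O(mv)$ | ✓ | ✓ | ✓ |
| Karger–Levine [13] | 1998 | $O(m+nv^{3/2})$ | | | ✓ |
| Karger–Levine [13] | 1998 | $\tilde O(m+nv^{3/2})$ | ✓ | | ✓ |
| Karger–Levine [14] | 2002 | $\tilde O(m+nv)$ | ✓ | | |
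| van den Brand et al. [3] | 2021 | $\tilde O(m+n^{3/2})$ | ✓ | ✓ | |
| Chen et al. [5] | 2022 | $m^{1+o(1)}$ | ✓ | ✓ | |
| van den Brand et al. [2] | 2023 | $m^{1+o(1)}$ | ✓ | ✓ | ✓ |
| Wice [21] | 2026 | $\tilde O(m)$ | ✓ | ✓ | |
| this paper | 2027 | $O(mv^{o(1)})$ | ✓ | | ✓ |
| this paper | 2027 | $O(m+nv^{1/2+o(1)})$ | ✓ | | ✓ |

*Table 1: Selected bounds for exact maximum flow.*

Our method runs the almost-linear machinery only on blocks of $v^{O(1)}$ edges, where its overhead is $v^{o(1)}$. Each block posts prices on its boundary. A much smaller graph, the core, finds a flow that is cheap at those prices, and we average these flows as in the method of Frank and Wolfe [10]. Such methods usually lose a factor of $\log n$ in keeping every constraint satisfied. We avoid this by moving the rare blocks that become overloaded into the core, where capacities are enforced exactly. The parts of the graph that do not divide into blocks contain short paths, so flow can cross them while touching few edges.

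For dense graphs we follow [13] in setting most edges aside until they are needed. To decide which are needed, we use the fact that a small cut splits an expander very unevenly, which underlies the minimum cut algorithms of Kawarabayashi and Thorup [15] and Li and Panigrahi [17]. Small subgraphs that carry a maximum flow have also been studied in the cut-query model [19, 22], where queries rather than time are counted.

Section 2 fixes notation and states the results we rely on. Section 3 divides the graph into blocks, and Section 4 uses them to find a flow of a given value. Section 5 derives the $O(mv^{o(1)})$ bound. Section 6 treats dense graphs and proves Theorem 1.1. Section 7 lists open questions.

## 2 Notation and definitions

Our notation is as follows:

| | |
|---|---|
| $s,t$ | the source and sink |
| $c_e$ | the capacity of edge $e$ |
| $W$ | a power of two, at least a large constant $W_0$ |
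| $F$ | a target flow value, $1\le F\le W$ |
| $\gamma$ | a bound of the form $W^{o(1)}$ on the overhead of our subroutines |

A machine word holds a capacity and has $\Omega(\log(m+v))$ bits. We merge parallel edges at the start. For a given $W$ our goal is a flow of value $\min\{v,W\}$, so we lower all capacities to at most $W$.

Edges have arbitrary reference directions, and a flow $f$ is feasible if $|f_e|\le c_e$. An acyclic flow of value $F$ sends at most $F$ units through any vertex. The *volume* of a vertex set is the sum of its degrees, ignoring capacities.

**Lemma 2.1** [18] *Given a multigraph on $n'$ vertices and an integer $k$, one can find in linear time a subgraph with at most $kn'$ edges in which the ends of every omitted edge are joined by $k$ edge-disjoint paths. If there are no parallel edges, the paths can be taken internally vertex-disjoint.*

We call this subgraph a *$k$-certificate*.

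The next four results are deterministic and have overhead $M^{o(1)}$ on graphs with $M$ edges. We use them only when $M\le W^{300}$, all numbers are at most $W^{300}$ in absolute value, and all lengths are at least $W^{-300}$. We fix an easily computed, nondecreasing, integer-valued function $\gamma=\gamma(W)=W^{o(1)}$ that bounds these overheads and satisfies $\gamma\ge\log^4W$.

**Lemma 2.2** [2] *An integral maximum flow can be found in $O(M\gamma)$ time.*

**Lemma 2.3** [6] *In $O(M\gamma)$ time the edges of an unweighted graph can be partitioned into subgraphs, called expanders, so that each vertex lies in at most $\gamma$ of them. For every cut of an expander, one side has volume (in that expander) at most $\gamma$ times the number of its edges crossing the cut.*

This form follows by decomposing repeatedly, at least halving the number of remaining edges each time.

**Lemma 2.4** [12, Corollary 1.2] *For a connected unweighted graph, one can build in $O(M\gamma)$ time a rooted capacitated tree whose leaves are the vertices, with the following properties. Every multicommodity demand routable in the graph is routable in the tree. Every demand routable in the tree can be routed in the graph with at most $\gamma$ units on each edge.*

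**Lemma 2.5** [4, Section 3] *Let each of $M\ge W$ edges have a length $\tilde\ell_e$ and a gradient $\tilde g_e$, and let $1/W\le\beta\le\eta\le1$. A data structure maintains a circulation $f$, initially zero, under three operations: read $f_e$, change the length and gradient of $e$, and* Step. *A* Step *does one of two things.*

- *It certifies that $\sum\tilde g_e\Delta_e\ge-\frac18\sum\tilde\ell_e|\Delta_e|$ for every circulation $\Delta$.*
- *It adds to $f$ a circulation $\Delta$ with $\sum\tilde g_e\Delta_e=-\beta$ and $\sum\tilde\ell_e|\Delta_e|\le8\gamma\beta$. It then reports a set of edges that includes every $e$ whose flow has moved by more than $\eta/\tilde\ell_e$ since $e$ was last changed or reported.*

*Any $j$ operations take $(M+j)\gamma^{O(1)}$ time, and there are $\gamma^{O(1)}$ reports per* Step*, amortized.*

This is the dynamic min-ratio cycle data structure of [4], with the flow kept in dynamic trees [20]. As in that paper, real numbers are held in fixed point, here with polylogarithmically many bits in $W$. Our inequalities have room for errors of $W^{-c}$ for a large constant $c$, and the returned flow is assembled in exact integer arithmetic.

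## 3 Dividing the graph into small pieces

In this section and the next we assume $m>W^{250}$. Smaller graphs will be handled with Lemma 2.2. Put
$$R=W^{30},\qquad L=W^{61},\qquad Z=W^{140}.$$

### 3.1 Clusters

We begin with a tree partition in the style of Frederickson [11]. Fix a spanning tree. Replace each vertex $u$ by a path of capacity-$W$ edges, with one vertex for each tree edge at $u$ and one for each batch of up to $Z$ other edges at $u$. This preserves the existence of flows of value at most $W$. The new graph has $O(m)$ edges, $O(n+m/Z)$ vertices, maximum degree at most $Z+2$, and a spanning tree of maximum degree 3. We continue to call it $G$, and $n$ and $m$ now refer to it.

Root this tree at a leaf. Working upward, cut off a subtree whenever its volume reaches $Z$, and merge the remainder with a neighboring piece. This gives $N=\Theta(m/Z)$ connected *clusters*, each of volume between $Z$ and $5Z$. Let $K$ be the graph on the clusters, without parallel edges, in which two clusters are adjacent if an edge of $G$ joins them. Let $K_0$ be a $W$-certificate of $K$. All of this takes $O(m)$ time.

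At any moment a cluster is *closed*, *open*, or part of a *block*. Initially the clusters of $s$ and $t$ are open and the rest are closed. Only closed clusters change status. We maintain adjacency lists for the subgraph of $K$ induced by the closed clusters, at a total cost of $O(m)$.

### 3.2 Few clusters are ever opened

The following procedure uses ball growing [1] to turn slowly growing regions into blocks. Distances are measured in the graph of closed clusters.

```
Thin
  call a closed cluster rich if at least L closed clusters
      lie within distance R of it
  sort the closed clusters into layers by distance from the rich ones
  open the smallest of the layers R+1, ..., 2R; say it is layer j
  while some closed cluster C lies beyond layer j (or in no layer):
      grow a ball around C until the next shell has at most
          W^(-20) times as many clusters as the ball
      make the ball a block, and open that shell
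```

**Lemma 3.1** Thin *takes $O(NL^2)$ time, apart from maintaining the adjacency lists. Each block is connected, has volume $O(W^{201})$, and is adjacent only to open clusters. In the same time bound we can cover the remaining closed clusters by a forest in $K$ with at most $N/L$ trees, each of depth at most $4R$.*

**Proof.** From each closed cluster run a breadth-first search, stopping at depth $R$ or when $L$ clusters have been found. Since $K$ has no parallel edges, this takes $O(L^2)$ time. It gives each rich cluster a search tree with $L$ clusters. Every other closed cluster has fewer than $L$ closed neighbors, so the layers and balls are found using $O(NL)$ edges.

The center of a ball is not rich, and $(1+W^{-20})^R>L$. Growth therefore stops before radius $R$, with fewer than $L$ clusters. The volume of the ball is $O(LZ)$, and all its closed neighbors are opened.

The clusters that remain closed are those in layers below $j$. They include all the search trees. Greedily choose a maximal family of disjoint search trees, of which there are at most $N/L$. Every rich cluster is within distance $2R$ of a chosen root, so every remaining cluster is within $4R$ of one. These paths use only search tree edges and edges with an end that is not rich. A breadth-first search from the chosen roots over those $O(NL)$ edges gives the forest. ∎

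After a call to Thin, define the *regions* to be the connected components of the closed clusters under the edges of this forest and of $K_0$. In each region, extend the forest to a spanning tree.

Suppose at most $W$ units of an integral flow enter each region, and as many leave it. To *carry the flow across*, pair the entering units with the leaving units. For each pair, open the clusters on the tree path between them, including its ends, and route the unit along a simple path of $G$ inside those clusters. Each edge receives at most $W$ units, and the time is $O(W)$ times the volume opened.

**Lemma 3.2** *After at most $W^{10}$ calls to* Thin*, each followed by carrying at most one flow across the regions, the open clusters have total volume $O(m/W^{20})$.*

**Proof.** The shells contain at most $N/W^{20}$ clusters in total, because the balls are disjoint. Each call opens at most $N/R$ clusters in layer $j$. A tree path meets each tree of the forest in at most $8R+1$ clusters, so carrying a flow across opens at most $W(8R+1)N/L=O(N/W^{30})$. The total is $O(N/W^{20})$ clusters. ∎

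### 3.3 Regions can be contracted

For use in Section 6, we allow a block to be represented by a smaller graph.

**Definition 3.3** *A* model *of a block $B$ is a graph on the vertices of $B$ and some extra vertices, called* hubs*. It is connected, has no parallel edges, and has $O(W^{201})$ edges with positive integer capacities $O(W^{202})$. Every cut of the model must have capacity at least that of the cut it induces in $G[B]$. The edges at hubs are called* spokes.

For example, $G[B]$ is a model of $B$. Let $G^+$ be obtained from $G$ by replacing each block by its model, deleting the edges between different regions, and contracting each region to a vertex.

**Lemma 3.4** *If $F\le\min\{v,W\}$, then $G^+$ has a flow of value $F$.*

**Proof.** Suppose an $s$-$t$ cut of $G^+$ has capacity less than $F$. In the cut that it induces in $G$, the undeleted edges have total capacity less than $F$. Since $v\ge F$, some deleted edge crosses the cut.

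This edge joins closed clusters $C$ and $C'$, each lying entirely on one side. They are in different regions, so $CC'$ is omitted from $K_0$. Hence $K_0$ has $W$ internally disjoint paths between them. Clusters are connected, so these give $W$ edge-disjoint paths in $G$ from $C$ to $C'$. No edge on these paths is deleted, and each path crosses the cut. This is a contradiction. ∎

### 3.4 Errors on a boundary can be absorbed

We also need a form of the boundary-linked decompositions of [12]. Given a partition of a model into *cells*, call a vertex a *terminal* if it has an edge that leaves the block or goes to another cell.

**Lemma 3.5** *A model with $M$ edges, for a block with $M'$ edges leaving it, can be partitioned into cells in $O(M\gamma+M')$ time so that the following hold.*

1. *At most $M'$ edges join different cells.*
2. *Suppose a demand $r$ is supported on the terminals, sums to zero on every cell, and has $|r(u)|\le1$. Then it can be routed in the model with at most $3\gamma$ units on each edge.*

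**Proof.** Apply Lemma 2.4, ignoring capacities. Identify a tree node with the set $S$ of leaves below it, and let $w(S)$ be the capacity of its parent edge. The demand consisting of the edges of the model is routable in the tree, so at most $w(S)$ model edges leave $S$.

Put a token on the inner end of each edge leaving the block, and pass the tokens up the tree. If more than $2w(S)$ tokens reach a non-root node $S$, *select* $S$ and pass on only $w(S)$ of them. Two vertices share a cell if they lie in the same selected sets. Selecting $S$ destroys more than $w(S)$ tokens, which proves (1).

For (2), it suffices to show that $|r(S)|\le3w(S)$ for every non-root $S$. A selected set is a union of cells, so it has $r(S)=0$. Otherwise $r(S)=r(S^\circ)$, where $S^\circ$ is $S$ minus its selected descendants. The set $S^\circ$ lies within one cell. So each terminal in it has an edge leaving the block, an edge into a maximal selected descendant of $S$, or a model edge leaving $S$. Edges of the first two kinds number at most the tokens reaching $S$, which is at most $2w(S)$. There are at most $w(S)$ of the third kind. ∎

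## 4 Finding a flow of a given value

Let $\mu$ satisfy $m/W\le\mu\le m$ and
$$\#\text{model edges}+\gamma\,(\#\text{spokes}+2W\cdot\#\text{hubs})\le\mu. \tag{1}$$
The counts are over all blocks, including any formed while the procedure below runs.

**Theorem 4.1** *Suppose (1) holds and* FindFlow *is called $O(\log^2W)$ times on the same clusters. A call* FindFlow$(F)$ *takes $\mu\gamma^{O(1)}$ time, apart from building models and the $O(m)$ total cost of Section 3.1. It fails only if $v<F$. If it does not fail, it returns a feasible integral flow of value $F$ that uses only model edges and edges with an end in an open cluster. The total absolute flow on the spokes is $O(\mu\log W/\gamma)$.*

We first describe what happens inside a block, then give the procedure, and then prove the theorem. The remaining parameters are
$$\sigma=W^{-2},\quad \rho=W^{16},\quad \Theta=W^{225},\quad \delta=W^{-240},\quad i_0=W^8,\quad T=4W^9-2i_0 .$$

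### 4.1 Prices in a block

To *start* a block, partition its model by Lemma 3.5. Call a model edge *inner* if both ends are in one cell. Form a graph from the inner edges and a new vertex $z$, with an edge from $z$ to each terminal.

The block keeps a circulation $f$ in this graph. Write $a(u)$ for the flow from $z$ to terminal $u$, which is the amount that $u$ sends into its cell. Each terminal also has a *request* $b(u)$, the amount that the rest of the graph asks it to send. Initially $f=0$ and $b=0$.

Each edge has a convex cost $h\ge0$ and a length $\ell$, both functions of its flow $\xi$.

- For an inner edge of capacity $c$, let
$$\ell(\xi)=\frac1{\max\{c-|\xi|,\delta\}},\qquad h'(\xi)=\frac{\xi\,\ell(\xi)}{c},\qquad h(0)=0 .$$
- If the inner edge is a spoke, we then add $\gamma$ to this $\ell$ and add $\gamma\max\{-1,\min\{\xi,1\}\}$ to this $h'$.
- For the edge from $z$ to $u$, let
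$$h(\xi)=\cosh\frac{\xi-b(u)}\sigma,\qquad \ell(\xi)=\frac{\sqrt{h(\xi)}}\sigma .$$

In each case $h'$ is continuous, $h''\le\ell^2$ except at finitely many points, and $1/\ell$ is 1-Lipschitz. For the first case, note that $h''$ equals $1/(c-|\xi|)^2$ when $|\xi|<c-\delta$ and $1/(c\delta)$ beyond that.

The *potential* $\Phi_B$ of the block is the sum of its edge costs. The definitions give
$$|f_e|\le c_e+\delta\Phi_B,\qquad |a(u)-b(u)|\le\sigma\ln(2\Phi_B),\qquad \sum_{\text{inner spokes}}(|f_e|-1)\le\Phi_B/\gamma. \tag{2}$$
The *price* of a terminal is the derivative of its cost,
$$\pi(u)=\sigma^{-1}\sinh\frac{a(u)-b(u)}\sigma .$$
We write $\ell_u$ for the current length of the edge from $z$ to $u$.

A block is *settled* if there exist vertex labels $\phi$, with $\phi(z)=0$, such that every edge satisfies
$$|p_e-h_e'(f_e)|\le\ell_e(f_e)/2,\qquad\text{where } p_e=\phi(\text{head of }e)-\phi(\text{tail of }e). \tag{3}$$
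The labels are needed only in the analysis. The *charge* $I_B$ is the initial potential plus the sum of all changes in $\Phi_B$ caused by changing requests.

The next lemma uses the descent argument of Chen et al. [5].

**Lemma 4.2** *A block can be settled without increasing its potential, so $0\le\Phi_B\le I_B$. Suppose its charge never exceeds $2\Theta$, its model has $M$ edges, and it undergoes $j$ request changes, price readings and settlings. Then these take $(M+W+j+I_B)\gamma^{O(1)}$ time in total.*

**Proof.** Pad the graph with pendant edges so that it has at least $W$ edges. Use Lemma 2.5 with $\eta=1/(200\gamma)$ and $\beta=\eta/(8\gamma)$. For each edge store a flow value $\tilde f_e$, and set $\tilde\ell_e=\ell_e(\tilde f_e)$ and $\tilde g_e=h_e'(\tilde f_e)$. Reset $\tilde f_e$ to $f_e$ whenever $e$ is reported or its request changes. By (2), all numbers stay in the permitted range. To settle the block, call Step until it returns a certificate.

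One Step moves $f_e$ by at most $\eta/\tilde\ell_e$, so $f_e$ stays within $2\eta/\tilde\ell_e$ of $\tilde f_e$. On that interval $\ell_e$ is within a factor 2 of $\tilde\ell_e$, and hence $|h_e'-\tilde g_e|\le8\eta\tilde\ell_e$. The potential therefore changes by at most
$$-\beta+8\eta\cdot8\gamma\beta\le-\beta/2.$$
The total decrease from all Steps is $I_B-\Phi_B$, so at most $2I_B/\beta$ Steps change the flow. This gives the time bound.

When the certificate is returned, give each edge weight $\tilde\ell_e/8+\tilde g_e$ forward and $\tilde\ell_e/8-\tilde g_e$ backward. There is no negative cycle, so shortest path distances give labels with $|p_e-\tilde g_e|\le\tilde\ell_e/8$. Then $|p_e-h_e'(f_e)|\le(1/8+8\eta)\tilde\ell_e\le\ell_e(f_e)/2$. ∎

### 4.2 The algorithm

A started block is *live* until it is *retired*. Retirement lasts only for the current call. An edge is *exposed* if it has an end in an open cluster, joins two cells, or belongs to the model of a retired block. Thus the terminals of a live block are exactly its vertices that have exposed edges.

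The *core* is obtained from $G^+$ as follows. Exposed edges keep their capacities and have cost zero. Each cell of a live block is replaced by an undirected path through its terminals, in order of their rounded prices $\tilde\pi$. The edges of this path have infinite capacity. The cost per unit of flow on such an edge, in either direction, is the absolute difference of the rounded prices at its ends.

The algorithm accumulates an integral vector $X$ on the exposed edges. *Filling* a block extends $X$ to its model, as described in Lemma 4.5.

```
FindFlow(F)
  X <- 0; start every existing block
  for i = 1, ..., T:
    1  Thin; build a model for each new block and start it
    2  settle every live block;
       round each price π(u) to the nearest multiple π~(u) of ρ
    3  x <- an acyclic integral minimum-cost flow of value F in the core
            (fail if there is none)
       b'(u) <- net flow of x into terminal u along exposed edges
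    4  if  Σ_u π~(u) (b(u) - b'(u)) > 4μ,  fail
    5  add x to X on the exposed edges;
       carry x across the regions, adding those paths to X
    6  b <- b + (b' - b)/(i_0 + i)
    7  fill and retire every live block with charge above Θ
  fill the remaining live blocks
  return X/(4W^9), rounded to an integral flow
```

Sums over $u$ range over the terminals of live blocks. The following invariants hold after iteration $i$.

- $X$ is zero on every edge at a closed cluster. Hence a new block correctly starts with $b=0$.
- $X$ sends $iF$ units from $s$ to $t$ and is conserved at all other vertices outside live blocks.
- The net flow of $X$ into a terminal $u$ is $(i_0+i)b(u)$, and $b$ sums to zero on each cell.
- $|b'(u)|\le W$ because $x$ is acyclic, and therefore $|b(u)|\le W$.

All calls together make at most $W^{10}$ iterations. So by Lemmas 3.2 and 3.5, the number $\nu$ of terminals in one call satisfies
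$$\nu=O(m/W^{20})=O(\mu/W^{19}). \tag{4}$$

### 4.3 Analysis

The test in line 4 keeps the charges small, whether or not $v\ge F$.

**Lemma 4.3** *Every charge stays at most $2\Theta$. The total charge of the live and retired blocks stays $O(\mu\log W)$, and in particular at most $\mu W$. There are $O(m/W^{20})$ exposed edges.*

**Proof.** The initial charge of a block is its number of terminals, which is less than $\Theta$. These sum to at most $\nu$.

Consider line 6 of iteration $i$. Put $\theta=1/(i_0+i)$, and assume inductively that the total charge is at most $\mu W$. The argument of the cosh at $u$ changes by $\omega=\theta(b(u)-b'(u))/\sigma$, and $|\omega|\le2W^3\theta\le2W^{-5}$. So $\Phi_B$ at most doubles, and a charge of at most $\Theta$ stays at most $2\Theta$.

For such $\omega$ we have $\cosh(\xi+\omega)\le\cosh\xi+\omega\sinh\xi+\omega^2\cosh\xi$. The total charge therefore grows by at most
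$$\theta\sum_u\pi(u)(b(u)-b'(u))+4W^6\theta^2\cdot\mu W\le\theta\left(4\mu+2W\rho\nu+\frac{4\mu}W\right)\le5\theta\mu,$$
using line 4 and (4). The values of $\theta$ sum to at most $\ln(4W)$, which completes the induction.

At most $\mu W/\Theta$ blocks are retired, and their models have $O(m/W^{23})$ edges in total. Lemmas 3.2 and 3.5 bound the other exposed edges. ∎

The key point is that any feasible flow yields a cheap flow in the core.

**Lemma 4.4** *If $v\ge F$, then* FindFlow$(F)$ *does not fail.*

**Proof.** By Lemma 3.4, $G^+$ has an acyclic flow $f^*$ of value $F$. In each cell of a live block, decompose $f^*$ on the inner edges into paths from terminals with supply to terminals with demand. At most $W$ units start or end at any terminal. Reroute these paths along the sorted path of the cell. This gives a flow of value $F$ in the core, so line 3 succeeds.

We bound the cost of this flow. By (3), $|\phi(u)-\pi(u)|\le\ell_u/2$. Along each original path, $\phi$ changes by at most the sum of the $|p_e|$. So, with $e$ ranging over the inner edges of live blocks,
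$$\operatorname{cost}(x)\le\sum_e|p_e||f^*_e|+W\sum_u(\ell_u/2+\rho).$$
The flow $x$ sends a net amount $b'(u)$ from $u$ into its sorted path, so
$$-\sum_u\tilde\pi(u)b'(u)\le\operatorname{cost}(x).$$

Next we bound $\sum_u\tilde\pi(u)b(u)$. The price $\pi(u)$ has the sign of $a(u)-b(u)$, so $\pi(u)b(u)\le\pi(u)a(u)$. By (2), $|a(u)|\le W+1$. Since $f$ is a circulation, $\sum_u\phi(u)a(u)=-\sum_ep_ef_e$. Combining these facts with the two bounds above gives
$$\sum_u\tilde\pi(u)(b(u)-b'(u))\le\sum_e\big(|p_e||f^*_e|-p_ef_e\big)+2W\sum_u(\ell_u+\rho). \tag{5}$$

By Cauchy–Schwarz, (4) and Lemma 4.3,
$$\sum_u\ell_u\le\sigma^{-1}\sqrt{\nu\cdot\mu W}=O(\mu/W^7).$$
Also $\rho\nu=O(\mu/W^3)$. So the last term of (5) is at most $\mu$.

Now consider an inner edge that is not a spoke. Drop the subscripts, and assume by symmetry that $f\ge0$. By (3), $p=(f/c+\zeta)\ell$ with $|\zeta|\le1/2$.

- If $f\le c/2$, then $|p|\le\ell\le2/c$, so $|p||f^*|-pf\le3$.
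- If $f>c/2$, then $p>0$, so $|p||f^*|-pf\le p(c-f)$. This is nonpositive when $f\ge c$. Otherwise it is at most $\frac32\ell\cdot(c-f)\le\frac32$.

For a spoke, (3) lets us write $p=p_1+p_2$, where $p_1$ is as above and $p_2$ is within $\gamma/2$ of $\gamma\min\{f,1\}$. Then $|p_2|\le3\gamma/2$ and $-p_2f\le\gamma/4$. So a spoke contributes at most $3+3\gamma(|f^*|+1)$. The values $|f^*_e|$ at one hub sum to at most $2W$. By (1), the first sum on the right of (5) is at most $3\mu$, and the test in line 4 is passed. ∎

It remains to recover a feasible flow.

**Lemma 4.5** *After line 6 of iteration $i$, a live block can be filled, in $\gamma^{O(1)}$ time per model edge. That is, we can set $X$ to integers on its model edges so that $X$ is conserved at every vertex of the model and:*

- *each inner edge has $|X_e|\le(i_0+i)\min\{|f_e|,c_e\}+i_0$;*
- *on each edge between cells, $|X_e|$ grows by at most $i_0$.*

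**Proof.** Put $D=i_0+i\le4W^9$ and assign $Df_e$ to each inner edge. This leaves an excess of $D(b(u)-a(u))$ at each terminal. The excesses sum to zero on each cell, and by (2) each is $O(W^7\log W)$ in absolute value. Lemma 3.5 routes them with $O(\gamma W^7\log W)\le i_0/2$ units per edge.

Hence there is a fractional solution within capacities $\lceil D|f_e|+i_0/2\rceil$ on inner edges and $|X_e|+i_0/2$ on edges between cells. The demands imposed by the edges leaving the block are integers, so Lemma 2.2 finds an integral solution. Finally, (2) gives $D|f_e|\le Dc_e+2D\delta\Theta\le Dc_e+1$. ∎

**Proof of Theorem 4.1.** Lemma 4.4 gives the claim about failure. Suppose the call does not fail.

We claim that $|X_e|\le(i+2i_0)c_e$ after iteration $i$. While an edge is exposed, it gains at most $c_e$ per iteration. It can also gain once in another way. An edge of a region gains at most $W$ when flow is carried across it. A model edge gains from filling, within the bounds of Lemma 4.5. The claim follows, so the final $X$ is a flow of value $FT$ with $|X_e|\le4W^9c_e$.

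We round one bit at a time, as in [7]. Add a return edge from $t$ to $s$ to make $X$ a circulation. The edges with odd flow decompose into cycles. Push one unit around each cycle, choosing the direction that increases the return edge if it is on the cycle. Then halve all flows. After $\log_2(4W^9)$ rounds, edge $e$ carries at most $\lceil|X_e|/(4W^9)\rceil\le c_e$. The value is
$$\lceil FT/(4W^9)\rceil=\lceil F-F/(2W)\rceil=F.$$

An inner spoke ends with at most $|f_e|+2$ units, where $f_e$ is its flow when its block was filled, plus at most $W$ more if the block was retired. A spoke between cells ends with at most $W+2$ units. By (1), (2) and Lemma 4.3, the total on the spokes is $O(\mu\log W/\gamma)$.

We now bound the time, whether or not the call fails. Starting, settling and filling the blocks takes $(\mu+TN+T\nu)\gamma^{O(1)}=\mu\gamma^{O(1)}$ time, by Lemmas 3.5, 4.2, 4.3 and 4.5. Rounding takes $O(\mu\log W)$. Carrying flows across regions takes $O(m/W^{19})$ in all. In each iteration, Thin and the construction of the core take $O(m/W^{18})$ time. Sorting costs only $O(\log W)$ per terminal, since a cell has $W^{O(1)}$ vertices.

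For line 3 we use at most $F$ successive shortest paths. The edge costs are multiples of $\rho$, and their sum is at most
$$2\sum_u|\tilde\pi(u)|\le2\mu W/\sigma+2\rho\nu=\rho\cdot O(m/W^{13}).$$
This sum bounds the reduced distance from $s$ to $t$ in every search. So Dijkstra's algorithm with buckets [8], stopped at $t$, takes $O(m/W^{13})$ time per path. The resulting flow has at most $W$ units on each edge. Its cycles can be removed one unit at a time by depth-first search [13, Lemma 3.6], in $O(m/W^{19})$ time and without increasing the cost. Over $T$ iterations, the work outside the blocks is $O(m/W^3)=O(\mu)$. ∎

## 5 An $O(mv^{o(1)})$-time algorithm

**Theorem 5.1** *A flow of value $\min\{v,W\}$ can be found in $m\gamma^{O(1)}$ time.*

**Proof.** If $m\le W^{250}$, use Lemma 2.2. Otherwise let every block be its own model, so that (1) holds with $\mu=m$. A flow returned by FindFlow$(F)$ is then a flow in $G$, so the call succeeds exactly when $v\ge F$. Binary search on $F$ uses $O(\log W)$ calls. ∎

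**Corollary 5.2** *A maximum flow can be found in $O(mv^{o(1)})$ time.*

**Proof.** Apply Theorem 5.1 with $W=W_0,2W_0,4W_0,\dots$ until the value found is less than $W$. The last $W$ is at most $\max\{W_0,2v\}$. ∎

## 6 Extension to dense graphs

Let $Q=\gamma^{c_0}$, where $c_0\ge10$ is a constant chosen below. The exponents in our $\gamma^{O(1)}$ bounds do not depend on $c_0$, and $W_0$ is chosen after $c_0$. Put $k=\lceil\sqrt W\rceil$ and $q=\gamma^2k$.

**Theorem 6.1** *If $m\ge n\sqrt W\,Q^3$, then a flow of value $\min\{v,W\}$ can be found in $O(m)$ time.*

The idea is to hide most edges of each block and let hubs stand in for them. The flow on the spokes then tells us which hidden edges to bring back. Note that $nk=O(m/Q^3)$ still holds after the vertex splitting of Section 3.1.

### 6.1 Hiding edges

Consider a block $B$ with $n_B$ vertices and $m_B$ edges. Degrees are taken in $G[B]$.

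```
Hide(B)
  each vertex u picks k + ⌈deg(u)/Q⌉ of its edges (all, if it has fewer)
  partition the picked edges into expanders
  for each vertex u with an unpicked edge:
      home(u) <- the expander containing the most edges at u
  form the multigraph on the homes given by the unpicked edges
  find a (2γ²QW)-certificate of it, ignoring loops
  make the picked edges and certificate edges visible; hide the rest
  groups <- connected components of the homes under the hidden edges
```

A vertex that has a home belongs to the group of its home. It has at least $(k+\deg(u)/Q)/\gamma$ edges in that home. There are no parallel edges, so every home has more than $k/\gamma$ vertices. Each vertex lies in at most $\gamma$ expanders, so there are at most $\gamma^2n_B/k$ homes. The certificate therefore has at most $2\gamma^4Qkn_B$ edges.

**Lemma 6.2** *Suppose a cut of $B$ is crossed by fewer than $W$ visible edges. Then each group can be assigned a side so that at most $q$ vertices lie on the side opposite to their group.*

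**Proof.** Assign each expander the side holding more of its volume, breaking ties arbitrarily. Call a vertex *stray* if it lies opposite to its home. By Lemma 2.3, the smaller sides of the expanders have total volume at most $\gamma W$. Hence
$$\sum_{u\text{ stray}}\big(k+\deg(u)/Q\big)\le\gamma^2W.$$
So there are at most $q$ strays, and they touch at most $\gamma^2QW$ edges.

It remains to show that all homes in a group have the same side. If not, some hidden edge joins homes with different sides. By Lemma 2.1, at least $2\gamma^2QW$ certificate edges then join homes with different sides. At least $W$ of these touch no stray, and each of those crosses the cut. This contradicts the hypothesis. ∎

Let $d(u)$ be the total capacity of the hidden edges at $u$. Whenever a hidden edge at $u$ has capacity greater than $d(u)/(2q)$, we make it visible. We call this *peeling*. Each peeling at $u$ multiplies $d(u)$ by less than $1-1/(2q)$. Since $d(u)$ never increases and is an integer bounded by $W^{O(1)}$, there are $O(q\log W)$ peelings per vertex over the whole algorithm. We keep the hidden edges at each vertex in order of capacity, after one bucket sort that takes $O(m_B+W)$ time.

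The model of $B$ consists of its visible edges, one hub for each group that has hidden edges, and a spoke of capacity $d(u)$ from each $u$ with $d(u)>0$ to the hub of its group. If a hidden edge crosses a cut, then one of its ends is opposite to their common hub. The spoke at that end pays for all hidden edges there. So this is a model in the sense of Definition 3.3.

### 6.2 Bringing edges back

Let $H$ be the subgraph of $G$ formed by the visible edges of all blocks and the edges with an end in an open cluster. It only grows. A flow returned by FindFlow uses only edges of $H$ and spokes. Let $y(u)\le d(u)$ be its absolute value on the spoke at $u$.

```
Reveal(y)
  for each u with y(u) > 0, going through its hidden edges heaviest first:
      mark q edges
      mark further edges until these further ones have capacity ≥ y(u)/2
  make all marked edges visible
  peel, and update the models
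```

Because of peeling, the first $q$ edges have total capacity at most $d(u)/2$, so enough further edges exist. At most $q+y(u)$ edges are marked at $u$. After any $q$ of them are removed, the rest still have capacity at least $y(u)/2$.

**Lemma 6.3** *Suppose* FindFlow$(F)$ *succeeds. Let $\lambda$ and $\lambda'$ be the maximum flow values of $H$ just before and after the following* Reveal*. Then $\lambda'\ge\min\{F,(F+\lambda)/2\}$.*

**Proof.** Assume $\lambda'<F$, and take a minimum cut of the new $H$. Let $\kappa\ge\lambda$ be its capacity in the old $H$. Apply Lemma 6.2 in every block, and put each hub on the side of its group. The only spokes that cross the cut are those of strays. The flow has value $F$, so
$$F\le\kappa+\sum_{u\text{ stray}}y(u).$$

Consider the edges marked at a stray $u$. At most $q$ of them lead to other strays, since there are no parallel edges. The rest have capacity at least $y(u)/2$. They lead to non-strays in the group of $u$, so they cross the cut, and none is counted for two strays. Therefore
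$$\lambda'\ge\kappa+\frac{F-\kappa}2\ge\frac{F+\lambda}2.\qquad∎$$

**Proof of Theorem 6.1.** Suppose first that $m>W^{250}$. Build the clusters once. Whenever a block is formed, apply Hide and peel. To test a value $F$, repeat FindFlow$(F)$ and Reveal $\log_2W+1$ times. If a call fails, then $v<F$. Otherwise Lemma 6.3 and integrality show that $H$ carries a flow of value $F$. Binary search on $F$ thus takes $O(\log^2W)$ calls and leaves a subgraph $H$ that carries $\min\{v,W\}$ units. We apply Theorem 5.1 to the component of $s$ in $H$.

We check by induction on the calls that (1) holds with $\mu=\gamma m/Q$. The blocks are disjoint, so the left side of (1) is at most the sum of:

- $O(m/Q+\gamma^4Qkn)$ for the edges left visible by Hide;
- $O(nq\log^2W)$ for peeling and for the first $q$ edges marked at each vertex in each Reveal;
- $O(\gamma^3kn)$ for the terms involving spokes and hubs;
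- $O(\log^2W)\cdot O(\mu\log W/\gamma)$ for the other marked edges, by Theorem 4.1 applied to the earlier calls.

Since $nk=O(m/Q^3)$, the first three terms are $O(m/Q)=O(\mu/\gamma)$. The last is $O(\mu/\log W)$. Their sum is at most $\mu$ when $W_0$ is large enough.

Hide, peeling and Reveal take $O(m+\mu\gamma)$ time in total. The calls to FindFlow take $\mu\gamma^{O(1)}$. So does the final computation, since $H$ has $O(\mu)$ edges. The total is $O(m)+m\gamma^{O(1)}/Q$, which is $O(m)$ for a large enough $c_0$.

If $m\le W^{250}$, treat the whole graph as one block, and let $H$ be its visible edges. In place of FindFlow, find a flow of value $F$ in the model by Lemma 2.2. If there is none, then $v<F$. Otherwise remove its cycles in $O(\mu\log W)$ time [20]. The spokes then carry at most $2W\cdot\#\text{hubs}\le\mu/\gamma$ units, and the rest of the argument is unchanged. The bucket sort is still linear, because $W\le(m/n)^2\le m$. ∎

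**Proof of Theorem 1.1.** Take the largest power of two $W\ge W_0$ with $m\ge n\sqrt W\,Q(W)^3$, and apply Theorem 6.1. If the value found is less than $W$, we have a maximum flow in $O(m)$ time.

Otherwise $v\ge W$, and the choice of $W$ gives
$$m<n\sqrt{2v}\,Q(2v)^3=O(nv^{1/2+o(1)}).$$
If no such $W$ exists, then $m=O(n)$ and again $m=O(nv^{1/2+o(1)})$. In both cases Corollary 5.2 takes $O(mv^{o(1)})=O(\min\{m,n\sqrt v\}\,v^{o(1)})$ time. ∎

## 7 Conclusion

For undirected graphs with integer capacities, maximum flow can be solved within a factor $v^{o(1)}$ of linear time. It can be solved in linear time once $m$ exceeds $n\sqrt v$ by a suitable factor $v^{o(1)}$. Up to that factor, this achieves the replacement of $m$ by $n\sqrt v$ that Karger and Levine [13] proposed as a goal.

Two questions remain. First, our $v^{o(1)}$ factor comes from the four subroutines in Lemmas 2.2–2.5. Can it be lowered to a power of $\log v$, perhaps with the randomized methods of [21]?

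Second, is there an $O(mv^{o(1)})$-time algorithm for directed graphs? We rely on undirectedness when we treat a connected region as a single vertex, and we do not know a substitute for that step.

## References

[1] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023. arXiv:2309.16629.

[3] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[4] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. *STOC*, 2024. arXiv:2311.18295.

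[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[6] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, and T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. *FOCS*, 2020. arXiv:1910.08025.

[7] E. Cohen. Approximate max-flow on small depth networks. *SIAM J. Comput.*, 1995.

[8] R. B. Dial. Algorithm 360: shortest-path forest with topological ordering. *Comm. ACM*, 1969.

[9] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canad. J. Math.*, 1956.

[10] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[11] G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.*, 1985.

[12] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA*, 2021. arXiv:2005.02369.

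[13] D. R. Karger and M. S. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. *STOC*, 1998.

[14] D. R. Karger and M. S. Levine. Fast augmenting paths by random sampling from residual graphs. *SIAM J. Comput.*, 2015. Preliminary version in *STOC*, 2002.

[15] K. Kawarabayashi and M. Thorup. Deterministic edge connectivity in near-linear time. *J. ACM*, 2019.

[16] J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

[17] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. *FOCS*, 2020.

[18] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 1992.

[19] A. Rubinstein, T. Schramm, and S. M. Weinberg. Computing exact minimum cuts without knowing the graph. *ITCS*, 2018.

[20] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 1983.

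[21] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[22] Deterministic maximum $s$-$t$ flow using $\tilde O(n^{3/2})$ cut queries. arXiv:2612.33517, 2026.
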